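# Identifying mutational signatures and their number from the noise of independent processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Poisson non-negative matrix factorization (NMF) is generally not unique, and the usual remedies restrict the geometry of the factors or the dependence among the exposures. We show that this ambiguity is tied to the Poisson law. We consider sums of latent counts that are independent across processes and channels given the exposures. Their means are linear in the exposures, and their laws are otherwise unspecified. Under regularity conditions on the exposures and a richness condition on the channels, we characterize exactly when two such models generate the same data. For two or more linearly independent exposures with bounded ratios, the signatures are identifiable among models of the same size if and only if no process is compound Poisson. If the probability of a zero count decays subexponentially in the exposure for every process, as it does with gamma or lognormal patient-specific rates, then the signatures, their number and all the distributions in the model are identifiable, provided that no two exposures are proportional. The number of signatures may exceed both the rank of the mean matrix and the number of channels. For gamma rates and under explicit rank conditions, we construct an estimator that is consistent for the number of signatures and asymptotically normal at rate $N^{-1/2}$. In contrast, under the Poisson model with bounded exposures of unknown distribution, no estimator attains a polynomial rate uniformly, even when the exposures are separable.

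## 1 Introduction

Mutational signatures analysis decomposes the mutation counts of a cohort of tumors into the contributions of a few biological processes (Alexandrov et al., 2020). The standard model takes the counts to be Poisson with mean $R\theta$, where the columns of $R$ are the signatures and $\theta$ holds the exposures of a patient. The columns are interpreted as mechanisms, so it matters whether the data determine them.

Zito and Miller (2024) develop a Bayesian version of this model that selects its own rank, and they leave two difficulties open. The first is identifiability. Known conditions for uniqueness, such as separability (Donoho and Stodden, 2003) and sufficient scattering (Huang et al., 2014), may be too restrictive for cancer data, and informative priors do not replace them. Signatures with strongly correlated exposures are often merged. The second is misspecification. Departures from the Poisson law produce spurious signatures, and any parametric repair can be wrong in its turn.

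We show that a broad class of departures from the Poisson law removes the first difficulty. Our starting point is the array of latent counts that Zito and Miller use for computation and theory: the number of mutations that each process causes in each channel. We keep the conditional independence and the linear means of these counts, and we leave their distributions unspecified. The exposures may be strongly dependent, and every patient may be exposed to every process.

Our results on identifiability hold under assumptions (A1)–(A3) of Section 2.3. Theorem 1 describes all pairs of models that have the same distribution. Theorem 2 deduces that, for linearly independent exposures with bounded ratios, compound Poisson processes are exactly the obstruction to identifiability. They play the role that Gaussian sources play in independent component analysis. Theorem 3 allows linearly dependent exposures. For processes that produce zero counts often enough, it identifies the entire model as soon as no two exposures are proportional. Proportionality is the condition under which Zito and Miller show that two signatures merge, so this requirement cannot be weakened. In particular, the number of signatures is identifiable even when it differs from the rank.

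The gain also appears in rates of estimation. When the signatures vary between patients through gamma-distributed rates, Theorem 4 gives an explicit estimator with error of order $N^{-1/2}$, under rank conditions and with a fixed mutation burden per patient. Theorem 5 shows that in the Poisson model the worst-case error is at least of order $(\log\log N/\log N)^2$, even when every signature occurs alone in a fixed fraction of the patients.

These conclusions require the extra variation to arise within the individual processes. Noise applied after the processes are summed behaves differently, as Section 4.3 shows.

Section 2 introduces the model and the estimator, and Section 3 states the results. Section 4 gives examples and Section 5 discusses limitations. The Supplementary Material contains a comparison with earlier work and all proofs.

### 1.1 Background on non-uniqueness in NMF

Suppose that $\theta_2\ge c\,\theta_1$ in every patient. For $0<h<c$,

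$$
r_1\theta_1+r_2\theta_2=(r_1+hr_2)\,\theta_1+r_2\,(\theta_2-h\theta_1).
$$

Both sides are non-negative factorizations of the same mean. A likelihood that depends only on the mean cannot distinguish them unless the distribution of the exposures is restricted.

In terms of latent counts, the right-hand side cuts process 2 into two independent pieces and reassigns one of them to process 1. This is possible for a Poisson process, because its count at exposure $t+u$ is a sum of independent counts at exposures $t$ and $u$. Most families of count distributions cannot be cut in this way.

## 2 Methodology

### 2.1 Independent-process model

The channels are indexed by $m$ in a finite or countable set, and $M$ denotes their number. Write $\mathbb N=\{0,1,2,\ldots\}$.

**Definition 1.** A *process* is a family of distributions $F_m(\cdot\mid t)$ on $\mathbb N$, indexed by the channel $m$ and the exposure $t\ge0$. It is weakly continuous in $t$ and has mean $r_mt$, where $r_m\ge0$ and $\sum_m r_m=1$. The vector $r=(r_m)$ is its *signature*.

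A *model* consists of $K$ processes and a distribution $G$ on $[0,\infty)^K$. The count vector $X=(X_m)$ of a patient is generated by

$$
\theta\sim G,\qquad Y_{mk}\mid\theta\ \overset{\text{ind}}{\sim}\ F_{mk}(\cdot\mid\theta_k),\qquad X_m=\sum_{k=1}^K Y_{mk}. \tag{1}
$$

We observe $N$ independent copies of $X$. The number $K$, the distribution $G$ and the laws $F_{mk}$ are all unknown. Let $R$ have the signatures $r_1,\ldots,r_K$ as its columns, so that the mean vector is $\lambda=E(X\mid\theta)=R\theta$.

For $0<s<1$, define

$$
\psi_{mk}(s,t)=\log\sum_{y\in\mathbb N}s^yF_{mk}(y\mid t).
$$

This function is continuous in $t$, and Jensen's inequality gives

$$
r_{mk}\,t\log s\le\psi_{mk}(s,t)\le0. \tag{2}
$$

### 2.2 Classes of processes

A process is *compound Poisson* if $\psi_m(s,t)=t\sum_{j\ge1}\nu_{mj}(s^j-1)$ for all $m$, with $\nu_{mj}\ge0$. Mutations then arrive in clusters, at a rate proportional to the exposure. Examples are Poisson counts, and negative binomial counts with a fixed probability parameter and shape proportional to the exposure.

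A process is *zero-heavy* if, for every $m$,

$$
\limsup_{t\to\infty}\,t^{-1}\log F_m(0\mid t)=0.
$$

A zero-heavy process is never compound Poisson, since in the latter case $F_m(0\mid t)$ decays exponentially whenever $r_m>0$.

A process has *random rates* if $Y_{mk}\mid\theta,\rho\sim\mathrm{Poisson}(\rho_{mk}\theta_k)$, where the $\rho_{mk}\ge0$ have means $r_{mk}$ and are drawn for each patient, independently of one another and of $\theta$. Then $\psi_{mk}(s,\cdot)$ is real analytic on $(0,\infty)$. Since $Ee^{-t\rho}\ge e^{-t\epsilon}\,\mathbb P(\rho\le\epsilon)$, the process is zero-heavy whenever zero belongs to the support of every rate. Our main example is

$$
\rho_{mk}\sim\mathrm{Ga}(\beta_kr_{mk},\,\beta_k),\qquad\beta_k>0. \tag{3}
$$

After normalization, the signature of a patient is then $\mathrm{Dir}(\beta_kr_k)$. Zito and Miller (2024) use this Dirichlet law for the variation of a signature between studies.

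### 2.3 Assumptions

Let $S\subseteq\mathbb R^K$ be the linear span of the support of $G$, and let $d=\dim S$. A finite set of channels $B$ is a *spanning block* if the submatrix $R_B$ is injective on $S$.

**(A1)** No exposure is almost surely zero, and no two exposures are almost surely proportional.

**(A2)** $Ee^{c\|\theta\|}<\infty$ for some $c>0$, and one of the following holds:

- (a) the support of $G$ contains a nonempty cone that is open in $S$;
- (b) the support of $G$ has nonempty interior in $S$, and each $\psi_{mk}(s,\cdot)$ is real analytic on $(0,\infty)$.

**(A3)** One of the following holds:

- (a) there are infinitely many channels, and $R$ remains injective on $S$ after any finite set of rows is deleted;
- (b) the channels are partitioned into three spanning blocks $B_1,B_2,B_3$, and for $b=1,2$ and every polynomial $p$ on $S$ there is a function $f$ with $E\{f(X_{B_b})\mid\theta\}=p(\theta)$ and $E|f(X_{B_b})|^3<\infty$.

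A model is *regular* if it satisfies (A1)–(A3). When regular models are compared, they have the same channels, satisfy the same versions of (A2) and (A3), and use the same blocks.

Assumption (A1) is unavoidable, because the sum of two processes with proportional exposures is again a process. Assumption (A2) allows the relative exposures to be confined to an arbitrarily small neighborhood, and its second version allows bounded exposures. Assumption (A3a) idealizes an ever finer classification of mutations, while the expected total count stays finite. Assumption (A3b) covers finitely many channels, such as the usual 96. The functions $f$ need not be known, and they exist generically in the following sense.

**Proposition 1.** Fix $R$ and $G$ such that $G$ has an exponential moment and the channels are partitioned into three spanning blocks. Let the processes have random rates whose laws depend on a parameter $\sigma\ge0$. Suppose that all moments of the rates are finite and real analytic in $\sigma\in[0,\infty)$, and that $\rho_{mk}=r_{mk}$ at $\sigma=0$. Then (A3b) holds at $\sigma=0$ and for all but countably many $\sigma>0$.

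This applies to (3) with $\beta_k=\beta_k^0/\sigma$, and to lognormal rates with log-variance $\sigma$. It can hold with as few as $3d$ channels, whatever the value of $K$.

### 2.4 Estimation and posterior inference

The following estimator is designed for random rates such as (3). Fix an integer $q\ge1$ and partition the channels into $4q$ blocks. The choice $q=1$ suffices for linearly independent exposures. We describe each step in terms of population moments, and the estimator replaces the moments of $X$ by sample averages. Write $(x)_i=x(x-1)\cdots(x-i+1)$, and write $A^+$ for the pseudoinverse of $A$.

1. **Latent coordinates.** For $b\ne l$, let $\Sigma_{bl}=E(X_{B_b}X_{B_l}^\top)$. Let $d$ be the rank of $\Sigma_{12}$. Let $V_b$ contain the leading $d$ left singular vectors of $\Sigma_{bl}$, for a fixed $l\neq b$. Set $U_1=V_1$. For $b\ne1$, fix $l\notin\{1,b\}$ and set
$$
U_b=\Sigma_{bl}V_l\,(V_1^\top\Sigma_{1l}V_l)^{-1}.
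$$
The vectors $Z_b=U_b^+X_{B_b}$ are conditionally independent and unbiased for a common coordinate vector $z\in\mathbb R^d$ of $\theta$.

2. **Conditional moments.** For $i\le2q$, obtain $E(z^{\otimes2i})$ by symmetrizing $E(Z_1\otimes\cdots\otimes Z_{2i})$. Obtain $E\{(X_m)_i\,z^{\otimes i}\}$ in the same way from $i$ blocks that do not contain $m$. Find the homogeneous polynomial $p_{mi}$ of degree $i$ that solves the linear equations
$$
E\{p_{mi}(z)\,z^{\otimes i}\}=E\{(X_m)_i\,z^{\otimes i}\}. \tag{4}
$$

3. **Number of signatures.** Treat $p_{m1}(z),\ldots,p_{m,2q}(z)$ as moments and form the corresponding cumulant of order $2q$. This is a homogeneous polynomial in $z$. Arrange its symmetric coefficient tensor as a $d^q\times d^q$ matrix $T_m$. Let $K$ be the rank of $T=\sum_mT_m$.

4. **Signatures.** Choose $W$ whose $K$ columns span the leading eigenspace of $T$ and satisfy $W^\top TW=I$. Draw $g\sim\mathrm N(0,I_M)$ once. Let $o_1,\ldots,o_K$ be unit eigenvectors of $\sum_mg_mW^\top T_mW$, ordered by eigenvalue. Return $r_{mk}=o_k^\top W^\top T_mWo_k$.

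In the sample version, $\widehat d$ counts the singular values of $\widehat\Sigma_{12}$ above $N^{-1/4}$, and $\widehat K$ counts the eigenvalues of $\widehat T$ above $N^{-1/4}$. For fixed $q$, the procedure uses polynomially many matrix operations of polynomial size.

To quantify uncertainty, we use the Bayesian bootstrap (Rubin, 1981). We repeat the computation with $\mathrm{Dir}(1,\ldots,1)$ weights on the patients, holding $\widehat d$, $\widehat K$ and $g$ fixed, and denote the resulting draw by $R^*$.

## 3 Theory

### 3.1 Identifiability

In a regular model, $R$ is injective on $S$. Hence $\theta_k=a_k(\lambda)$ for a linear form $a_k$ on the $d$-dimensional space spanned by the mean vectors. We use primes for the quantities of a second model.

**Theorem 1.** Two regular models give the same distribution of $X$ if and only if $\lambda$ and $\lambda'$ have the same distribution and, after relabeling the processes, there are an integer $0\le L\le\min(K,K')$, constants $c_k>0$ and real functions $b_{mk}(s)$ such that:

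1. for $k\le L$, we have $a_k'=c_ka_k$ and $\psi'_{mk}(s,c_kt)=\psi_{mk}(s,t)+b_{mk}(s)\,t$ for all $m,s,t$;
2. in both models, every process with index $k>L$ is compound Poisson;
3. for all $m$ and $s$,
$$
\sum_{k\le L}b_{mk}(s)\,a_k+\sum_{k=L+1}^{K'}\psi'_{mk}(s,1)\,a'_k-\sum_{k=L+1}^{K}\psi_{mk}(s,1)\,a_k=0. \tag{5}
$$

Thus the exposure of any process that is not compound Poisson appears, up to scale, in every regular representation of the data. The only terms that can move between processes are those linear in the exposure. The first consequence is a dichotomy for linearly independent exposures.

**Theorem 2.** Consider a regular model with $d=K\ge2$.

1. If no process is compound Poisson, then every regular model with $K$ processes and the same distribution of $X$ has the same $R$, $G$ and $F_{mk}$, up to relabeling.
2. If process $k$ is compound Poisson and $\theta_k\ge c\,\theta_l$ almost surely for some $l\ne k$ and $c>0$, then a continuum of regular models with $K$ processes, all with different sets of signatures, give the same distribution of $X$.

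In particular, if $\theta_k\ge c\,\theta_l$ almost surely for all $k,l$ and some $c>0$, then the signatures are identifiable among regular models with $K$ processes if and only if no process is compound Poisson.

The last hypothesis says that no patient carries one process without carrying all the others, so the exposures are neither separable nor sufficiently scattered. The theorem also shows that a variance larger than the mean is not enough, since clustered mutations can be overdispersed and still compound Poisson.

The next result allows any $d\le K$, and it allows competing models of any size.

**Theorem 3.** Consider a regular model.

1. If no process is compound Poisson, then $K$ is the smallest number of processes in any regular model with the same distribution of $X$.
2. If every process is zero-heavy, then every regular model with the same distribution of $X$ has the same $K$, $R$, $G$ and $F_{mk}$, up to relabeling.

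In part 2, the competing model is not assumed to be zero-heavy. The conclusion gives a Bayesian guarantee for the signatures and their number.

**Corollary 1.** Consider a family of regular models with zero-heavy processes, indexed by a standard Borel space. Order the columns of $R$ lexicographically, and suppose that $(K,R)$ and the distribution of $X$ are Borel functions of the index. For any prior, and for prior-almost every true index, the posterior distribution of $(K,R)$ converges weakly to the point mass at the true value, almost surely.

### 3.2 Rates of estimation

**Theorem 4.** Consider model (1) with finitely many channels, distinct signatures and random rates. Suppose that:

1. each of the $4q$ blocks of Section 2.4 is spanning;
2. the support of $G$ has nonempty interior in $S$, and the exposures and rates have finite moments of order $8q$;
3. the functions $\theta_1^q,\ldots,\theta_K^q$ are linearly independent on $S$;
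4. the cumulant of order $2q$ of $\rho_{mk}$ equals $\gamma_kr_{mk}$, for unknown constants $\gamma_k>0$.

Then $\mathbb P(\widehat d=d,\ \widehat K=K)\to1$. For almost every $g$, with the true signatures ordered by $g^\top r_k$,

$$
N^{1/2}\operatorname{vec}(\widehat R-R)\xrightarrow{\ \mathrm d\ }\mathrm N(0,\Xi_g)
$$

for a covariance matrix $\Xi_g$. Given the data, the distribution of $N^{1/2}\operatorname{vec}(R^*-\widehat R)$ converges weakly to the same limit, in probability.

Condition 4 holds for (3), with $\gamma_k=(2q-1)!\,\beta_k^{1-2q}$ and with no exceptional values of $\beta_k$. Condition 3 holds with $q=1$ when $d=K$. Under (A1), it always holds with $q=K-1$ when $K\ge2$. The theorem does not use (A3). Its last statement implies that equal-tailed credible intervals have correct asymptotic coverage for every entry with positive limiting variance.

In the Poisson model, separable exposures do not give a comparable rate.

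**Theorem 5.** Fix a signature matrix $R$ with finitely many rows and full column rank $K\ge2$, and fix $D>0$. There is a constant $c>0$ such that, for all large $N$, there are two Poisson models with the following properties.

1. Their signature matrices are $R$ and $R_N$, where $R_N\to R$. The Frobenius distance between them, minimized over relabelings, is at least $c(\log\log N/\log N)^2$.
2. In both models the total exposure is at most $D$, and the support of the exposures has nonempty interior. For each $k$, the pure exposure vector $De_k$ has probability at least $1/(2K)$.
3. The total variation distance between the distributions of $N$ observations tends to zero.

Consequently, any estimator has error at least $(c/2)(\log\log N/\log N)^2$ with probability at least $1/2-o(1)$ under one of the two models.

## 4 Examples

### 4.1 Two nearly proportional exposures

The APOBEC signatures SBS2 and SBS13 have strongly correlated exposures. In the breast cancer analysis of Zito and Miller (2024), they are cleanly separated only with an informative prior. As an idealization, take $\theta_2=\theta_1(1+\epsilon u)$, where $\theta_1$ is gamma distributed and $u$ is independent and uniform on $(0,1)$. Suppose that the channels form four spanning blocks.

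With Poisson counts, the construction of Section 1.1 gives a continuum of signature pairs for every $\epsilon>0$. With the rates (3), Theorem 4 applies with $q=1$ and recovers both signatures at rate $N^{-1/2}$, for every $\epsilon>0$ and without a catalogue. At $\epsilon=0$, the two processes are a single process in the sense of Definition 1.

### 4.2 More signatures than the rank

Let $z_1,z_2$ be independent gamma variables representing two underlying causes, and let $\theta_k=z_1+kz_2$ for $k=1,\ldots,K$, where $K\ge2$. The mean matrix has rank at most two, and with Poisson counts two signatures reproduce the data exactly.

Now use the rates (3) with $\beta_k=\beta_k^0/\sigma$, and suppose that there are six channels forming three spanning pairs. By Proposition 1 and Theorem 3, for all but countably many $\sigma$ the data determine $K$ and all $K$ signatures among regular models. This holds however large $K$ is. With $8(K-1)$ channels forming spanning pairs, Theorem 4 estimates distinct signatures at the parametric rate.

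### 4.3 Noise applied after summation

Zito and Miller (2024) simulate overdispersion by drawing $X_m$ from a negative binomial law with mean $\lambda_m$ and variance $\lambda_m+\tau\lambda_m^2$. Given $\lambda$, this noise says nothing about the factorization of $\lambda$.

Our results describe what happens instead. These data follow (1) with one zero-heavy process per channel, where process $m$ has signature $e_m$ and exposure $\lambda_m$. Suppose that these exposures satisfy (A1) and (A2), and that there are three spanning blocks. Then (A3b) holds, because $E\{(X_m)_i\mid\lambda\}$ is a positive constant times $\lambda_m^i$. By Theorem 3, the only regular representation consists of these $M$ single-channel processes. This agrees qualitatively with the low-entropy spurious signatures that Zito and Miller observe under a fixed hyperprior.

## 5 Discussion

Within regular independent-process models, the mean determines a linear space, and the part of the log generating function that is nonlinear in the exposures determines the exposure directions in that space. A Poisson likelihood sets the second source of information to zero. Allowing signatures to vary between patients restores it.

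Several limitations remain. Conditional independence across channels is used throughout, so correlated perturbations of a signature are outside the theory. We also do not treat process-level variation combined with an unknown channel-level multiplier. With finitely many channels, Theorems 1–3 impose (A3b) on both the true and the competing model, and we do not know whether this can be removed.

Theorem 4 is a pointwise asymptotic result. We expect large samples to be needed when the processes are nearly Poisson, when exposures are nearly proportional, or when $q$ is large, and we have not evaluated the estimator numerically. Finally, Corollary 1 concerns priors that do not depend on $N$. The behavior of compressive hyperpriors in the random-rate model is an open question.

---

# Supplementary Material

## S1 Differences with previous work

### S1.1 Geometric conditions

Separability and sufficient scattering identify an NMF from the position of one factor in the non-negative orthant (Donoho and Stodden, 2003; Arora et al., 2012; Huang et al., 2014; Fu et al., 2018). Chen et al. (2021) give a finite-sample analysis for topic models under conditions of this kind. These results use the mean matrix and take the number of factors to equal its rank. Theorems 2 and 3 need no zeros in either factor, and Theorem 3 does not tie the number of factors to the rank. In exchange, they use the structure of the noise.

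### S1.2 Conditions on the exposure distribution

Moment methods identify the factors when the weights are Dirichlet distributed or independent (Anandkumar et al., 2012; Podosinnikova et al., 2015). Do et al. (2025) treat linearly dependent and overfitted topics, again with Dirichlet weights. Here the exposures may have any dependence compatible with (A1) and (A2), and their distribution is unknown.

### S1.3 Misspecification and overdispersion

Misspecification can make the inferred number of components diverge (Cai et al., 2021). Negative binomial factorizations model one parametric departure from the Poisson law (Zhou, 2018; Pelizzola et al., 2022). Li et al. (2026) select the number of latent processes consistently, given a tolerance for component-level misspecification and a gap from all smaller models. Our results need no tolerance, and they identify the signatures as well as their number.

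### S1.4 Sources of the techniques

Identification through non-constant variance is a familiar idea in econometrics (Rigobon, 2003), and random factors appear in the normal compositional model of spectral unmixing (Eches et al., 2010). Both concern second-order structure, whereas Theorem 1 treats arbitrary count laws and any number of processes.

The differentiation step of Lemma S2 is the classical argument behind the Darmois–Skitovich theorem (Kagan et al., 1973). It underlies identifiability in independent component analysis (Comon, 1994; Eriksson and Koivunen, 2004). There it is applied to the argument of a characteristic function. We apply it to the latent exposures, which is why they need not be independent, and the bound (2) then singles out compound Poisson processes.

Lemma S1 is in the spirit of Hu and Schennach (2008) and Miao et al. (2018), although its proof is direct. The estimator combines polynomial regression with repeated measurements (Hausman et al., 1991) and simultaneous diagonalization (Leurgans et al., 1993). Theorem 5 uses moment matching, as in Wu and Yang (2016). Corollary 1 follows Doob's argument, which Miller (2023) applies to mixtures with an unknown number of components.

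## S2 Proofs

Choose linear coordinates $z\in\mathbb R^d$ on $S$ and write $\lambda=Uz$, where $U$ has rows $u_m^\top$. We identify each form $a_k$ with the vector for which $\theta_k=a_k^\top z$. The matrix $\Gamma=E(zz^\top)$ is nonsingular, because the support of $z$ spans $\mathbb R^d$.

A block $B_b$ is spanning exactly when the corresponding submatrix $U_b$ has rank $d$. In that case $Z_b=U_b^+X_{B_b}$ satisfies

$$
E(Z_b\mid z)=z,\qquad E(\|Z_b\|\mid z)\le C_b\|z\|. \tag{S1}
$$

The inequality holds because the counts are non-negative and have linear means.

We use the following standard fact. If a finite signed measure $\nu$ on $\mathbb R^d$ satisfies $\int e^{c\|z\|}\,d|\nu|<\infty$ for some $c>0$, and all its moments vanish, then $\nu=0$. Indeed, its Fourier transform is analytic in a complex neighborhood of $\mathbb R^d$ and has zero Taylor series at the origin.

### S2.1 Preliminary results

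**Lemma S1.** Suppose that two regular models give the same distribution of $X$. Then $d=d'$, and the coordinates can be chosen so that $U=U'$. In these coordinates, $(z,X_m)$ has the same distribution in both models, for every $m$.

*Proof.* There are three disjoint blocks that are spanning in both models. Under (A3b) they are given. Under (A3a), delete the channels already used, choose a spanning block for each model among the remaining channels, and take the union of the two. Repeating this gives an infinite sequence of disjoint blocks that are spanning in both models.

*Step 1: the linear space.* For $m\notin B_b$, conditional independence gives

$$
E(X_mX_{B_b}^\top)=u_m^\top\Gamma U_b^\top=u_m'^\top\Gamma'U_b'^\top. \tag{S2}
$$

Hence $d$ and $d'$ both equal the rank of $E(X_{B_1}X_{B_2}^\top)$. The matrix $\Gamma'U_b'^\top$ has a right inverse, so (S2) gives a matrix $A_b$ with $u_m'^\top=u_m^\top A_b$ for all $m\notin B_b$. On the third block we get $U_3A_1=U_3A_2$, and therefore $A_1=A_2=:A$. Thus $U'=UA$, and $A$ is invertible because $U'$ has rank $d$. After replacing $z'$ by $Az'$, we have $U'=U$. Each $Z_b$ is now the same function of $X$ in both models, and it satisfies (S1) in both.

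*Step 2: common unbiased estimators.* Fix a channel $m$ and a multi-index $\alpha$. We claim that some integrable function $f_\alpha$ of the channels other than $m$ has conditional mean $z^\alpha$ in both models.

Under (A3a), write $z^\alpha=z_{i_1}\cdots z_{i_n}$ and take $f_\alpha=Z_{b_1,i_1}\cdots Z_{b_n,i_n}$, using distinct blocks that do not contain $m$. The claim follows from (S1) and conditional independence.

Under (A3b), the roles of $B_1$ and $B_2$ are symmetric, so we may assume that $m\notin B_1$. Let $f_\alpha(X_{B_1})$ be the estimator of $z^\alpha$ provided by (A3b) in the first model, with $f_0=1$. We show by induction on $|\alpha|$ that it is also unbiased in the second model. Suppose that this holds for $\alpha$, and put

$$
\Delta=f_{\alpha+e_i}(X_{B_1})-f_\alpha(X_{B_1})\,Z_{3,i}.
$$

In the first model $E(\Delta\mid z)=0$, and $\Delta$ is conditionally independent of $X_{B_2}$. Therefore

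$$
E\{\Delta\,h(X_{B_2})\}=0\qquad\text{whenever }E|h(X_{B_2})|^3<\infty. \tag{S3}
$$

The product is integrable by (S1) and Hölder's inequality. Statement (S3) involves only the distribution of $X$, so it also holds in the second model.

Let $\delta(z)=E'(\Delta\mid z)$. By the induction hypothesis, $\delta(z)=E'(f_{\alpha+e_i}\mid z)-z^{\alpha+e_i}$, which is square integrable. In (S3), take $h$ to be the estimator of a monomial $z^\eta$ provided by (A3b) in the second model. This gives $E'\{\delta(z)z^\eta\}=0$ for every $\eta$. By the Cauchy–Schwarz inequality, the signed measure with density $\delta$ with respect to the law of $z$ has an exponential moment. Hence $\delta=0$ almost surely, which completes the induction.

*Step 3: the joint distribution.* By conditional independence, in both models

$$
E\{\mathbf 1(X_m=x)\,z^\alpha\}=E\{\mathbf 1(X_m=x)\,f_\alpha\}.
$$

The right-hand side depends only on the distribution of $X$. So the finite measures $\mathbb P(X_m=x,\ z\in\cdot\,)$ of the two models have the same moments. By (A2) they have exponential moments, and hence they are equal. ∎

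**Lemma S2.** Let $\ell_1,\ldots,\ell_n$ be pairwise non-proportional linear forms that are positive on a nonempty open set $\Omega\subseteq\mathbb R^d$. Let $\phi_1,\ldots,\phi_n$ be continuous on $(0,\infty)$ with $|\phi_i(t)|\le Ct$. Suppose that

$$
\sum_{i=1}^n\phi_i\{\ell_i(z)\}=0\qquad(z\in\Omega).
$$

If $\Omega$ is a cone, or if all the $\phi_i$ are real analytic, then $\phi_i(t)=b_it$ on $(0,\infty)$ for constants $b_i$, and $\sum_ib_i\ell_i=0$.

*Proof.* Fix $i$. For each $j\ne i$, choose $v_j$ with $\ell_j(v_j)=0$ and $\ell_i(v_j)=1$. Apply $\prod_{j\ne i}\partial_{v_j}$ to the identity, in the sense of distributions. Every term except the $i$th vanishes, so $\phi_i^{(n-1)}=0$ on the open set $\ell_i(\Omega)$.

If $\Omega$ is a cone, this set is $(0,\infty)$, and $\phi_i$ is a polynomial there. Otherwise $\phi_i$ is a polynomial on an interval, and hence on $(0,\infty)$ by analyticity. The bound $|\phi_i(t)|\le Ct$ excludes a constant term as $t\to0$, and it excludes terms of degree two or more as $t\to\infty$. Finally, the linear form $\sum_ib_i\ell_i$ vanishes on an open set, so it is zero. ∎

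**Lemma S3.** A process is compound Poisson if and only if $\psi_m(s,t)=t\,\psi_m(s,1)$ for all $m,s,t$.

*Proof.* Necessity follows from the definition. Conversely, linearity makes $F_m(\cdot\mid1)$ the $n$-fold convolution of $F_m(\cdot\mid1/n)$ for every $n$. A distribution on $\mathbb N$ that has convolution roots on $\mathbb N$ of every order is compound Poisson (Feller, 1968, Section XII.2). Multiplying its log generating function by $t$ gives the required form. ∎

### S2.2 Identifiability

**Proof of Theorem 1.** Given the mean vector, the channels are independent and

$$
\log E(s^{X_m}\mid\lambda)=\sum_{k=1}^K\psi_{mk}\{s,a_k(\lambda)\}. \tag{S4}
$$

Under conditions 1 and 2, the difference between the expressions (S4) for the two models is the left-hand side of (5), evaluated at $\lambda$. If (5) holds and the mean vectors have the same distribution, then so do the counts. This proves sufficiency.

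Conversely, suppose that the distributions of $X$ agree, and use the coordinates of Lemma S1. Then $z$, and hence $\lambda$, has the same distribution in both models. For each $m$ and $s$, the lemma also gives

$$
\sum_{k=1}^{K'}\psi'_{mk}(s,a_k'^\top z)-\sum_{k=1}^{K}\psi_{mk}(s,a_k^\top z)=0 \tag{S5}
$$

almost surely. By continuity, (S5) holds on the whole support of $z$. This support contains a nonempty open set $\Omega$, which can be taken to be a cone under (A2a). All the forms are nonzero and non-negative on $\Omega$, so they are positive on $\Omega$.

By (A1), each form of one model is proportional to at most one form of the other. Relabel the processes so that the proportional pairs are $a'_k=c_ka_k$ for $k\le L$. Positivity on $\Omega$ gives $c_k>0$. This labeling does not depend on $m$ or $s$.

After the proportional pairs are combined, (S5) is a sum over pairwise non-proportional forms. The corresponding functions of $t$ are $\psi'_{mk}(s,c_kt)-\psi_{mk}(s,t)$ for $k\le L$, together with $\psi'_{mk}(s,t)$ and $-\psi_{mk}(s,t)$ for $k>L$. By (2), each is bounded in absolute value by a multiple of $t$. Under (A2b), each is analytic. Lemma S2 shows that they are all linear, which gives conditions 1 and 3. Lemma S3 gives condition 2. ∎

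**Proof of Theorem 2.** (1) Apply Theorem 1. No process of the first model is compound Poisson, so $L=K=K'$. Since $d=K$, the forms $a_1,\ldots,a_K$ are linearly independent, and (5) gives $b_{mk}=0$. Hence

$$
F'_{mk}(\cdot\mid c_kt)=F_{mk}(\cdot\mid t)\qquad\text{for all }m,k,t. \tag{S6}
$$

Taking means gives $c_kr'_{mk}=r_{mk}$, and summing over $m$ gives $c_k=1$. So the processes coincide and $a_k'=a_k$. The mean vectors have the same distribution, and therefore $G'=G$.

(2) For $0<h<c$, set

$$
\theta'_k=\theta_k-h\theta_l,\qquad\theta'_l=(1+h)\theta_l,
$$

and replace process $l$ by the convolution

$$
F'_{ml}(\cdot\mid t)=F_{ml}\Big(\cdot\,\Big|\,\frac{t}{1+h}\Big)*F_{mk}\Big(\cdot\,\Big|\,\frac{ht}{1+h}\Big).
$$

Leave everything else unchanged. The new exposures are non-negative. The convolution is a process with signature $(r_l+hr_k)/(1+h)$, so $R'\theta'=R\theta$. Since $\psi_{mk}$ is linear in $t$,

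$$
\psi_{mk}(s,\theta'_k)+\psi'_{ml}(s,\theta'_l)=\psi_{mk}(s,\theta_k)+\psi_{ml}(s,\theta_l).
$$

Hence the joint distribution of $(\lambda,X)$ is unchanged. The map $\theta\mapsto\theta'$ is linear and invertible, and the construction preserves analyticity, so the new model is regular. The columns of $R$ are linearly independent, so different values of $h$ give different sets of signatures. ∎

**Proof of Theorem 3.** (1) In Theorem 1 we must have $L=K$, and so $K'\ge K$.

(2) Zero-heavy processes are not compound Poisson, so again $L=K$. We have $\psi'_{mk}\le0$ and $\psi_{mk}(s,t)\ge\log F_{mk}(0\mid t)$. Therefore

$$
b_{mk}(s)=\frac{\psi'_{mk}(s,c_kt)-\psi_{mk}(s,t)}{t}\le-\frac{\log F_{mk}(0\mid t)}{t}\qquad(t>0).
$$

The right-hand side has lower limit zero as $t\to\infty$, so $b_{mk}(s)\le0$.

Evaluate (5) at $E\lambda=E\lambda'$. This gives

$$
\sum_{k\le K}b_{mk}(s)\,E\theta_k+\sum_{k=K+1}^{K'}\psi'_{mk}(s,1)\,E\theta'_k=0.
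$$

The expectations are positive by (A1), and their coefficients are non-positive. Hence every coefficient is zero. A process with $\psi'_{mk}(s,1)=0$ for all $m$ would have a zero signature, which Definition 1 excludes. Thus $K'=K$ and (S6) holds. The argument following (S6) completes the proof. ∎

**Proof of Corollary 1.** Let $P_\omega$ be the distribution of $X$ at index $\omega$. The pair $(K,R)$ takes values in a Polish space. Let $H$ be a Borel subset of that space. By Theorem 3, the images of $\{\omega:(K,R)\in H\}$ and of its complement under $\omega\mapsto P_\omega$ are disjoint. They are analytic sets, so Lusin's theorem separates them by a Borel set (Kechris, 1995, Theorem 14.7). Thus the indicator of $(K,R)\in H$ is a Borel function of $P_\omega$.

The empirical distribution converges weakly to $P_\omega$ almost surely, so this indicator is almost surely a function of the infinite sample. By martingale convergence, the posterior probability of $H$ converges to it almost surely under the joint law of the index and the data. Applying this to every $H$ in a countable base of open sets proves the result. ∎

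**Proof of Proposition 1.** Within a spanning block, select $d$ channels whose rows of $U$ are linearly independent. Put $\Lambda_m=\sum_k\rho_{mk}\theta_k$. For a multi-index $\alpha$ on the selected channels with $|\alpha|=j$,

$$
E\Big\{\prod_m(X_m)_{\alpha_m}\,\Big|\,z\Big\}=\prod_mE(\Lambda_m^{\alpha_m}\mid z).
$$

The right-hand side is a homogeneous polynomial of degree $j$ in $z$, with coefficients analytic in $\sigma$. At $\sigma=0$ these polynomials are $\prod_m(u_m^\top z)^{\alpha_m}$, which form a basis of the homogeneous polynomials of degree $j$. The determinant of their coefficients is therefore analytic and nonzero at $\sigma=0$, so it has at most countably many zeros.

Outside the union of these zero sets over $j$ and over the two blocks, every polynomial in $z$ has an unbiased estimator that is a polynomial in the counts of either block. Such estimators have finite moments of all orders. ∎

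### S2.3 Rates of estimation

**Proof of Theorem 4.** We first show that the procedure is exact at the population moments.

For $b\ne l$ we have $\Sigma_{bl}=U_b\Gamma U_l^\top$. This matrix has rank $d$, and its column space is that of $U_b$. Choose the coordinates $z$ so that $U_1=V_1$. Then $V_1^\top\Sigma_{1l}V_l=\Gamma U_l^\top V_l$ is invertible, and the formula in step 1 returns $U_b$. By (S1) and conditional independence, step 2 computes the stated moment tensors.

The function $E\{(X_m)_i\mid z\}=E(\Lambda_m^i\mid z)$ is a homogeneous polynomial of degree $i$, and it solves (4). The solution is unique. Indeed, the difference $p$ of two solutions satisfies $E\{p(z)^2\}=0$, and the support of $z$ has nonempty interior.

Step 3 therefore computes the conditional cumulant of order $2q$ of $\Lambda_m$. Cumulants of independent variables add, so by condition 4 this cumulant equals $\sum_k\gamma_kr_{mk}(a_k^\top z)^{2q}$. Let $Q$ be the matrix with columns $\gamma_k^{1/2}a_k^{\otimes q}$. Since each signature sums to one,

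$$
T_m=Q\operatorname{diag}(r_{m1},\ldots,r_{mK})\,Q^\top,\qquad T=QQ^\top.
$$

By condition 3, $Q$ has rank $K$, and hence so does $T$. The square matrix $O=W^\top Q$ satisfies $OO^\top=I$, and

$$
W^\top T_mW=O\operatorname{diag}(r_{m1},\ldots,r_{mK})\,O^\top.
$$

The signatures are distinct, so the eigenvalues $g^\top r_k$ in step 4 are distinct for almost every $g$. The eigenvectors are then the columns of $O$, up to sign, and step 4 returns $R$.

Next, let $\mu$ be the vector of moments of $X$ of degree at most $4q$. With the two ranks fixed at $d$ and $K$, we claim that the output is a smooth function $\Phi_g$ of the moment vector near $\mu$. Each leading singular space or eigenspace is separated from the rest of the spectrum, so it has a locally smooth orthonormal basis. All the matrices that are inverted or pseudo-inverted have full rank at $\mu$, and the eigenvalues in step 4 are simple. The output is therefore smooth for these choices of bases.

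It remains to check that other choices give the same output. A change of basis in $V_l$ for $l\ne1$ cancels in step 1. A change of basis in $V_1$ applies one orthogonal map to all the $Z_b$. Because the tensors are symmetrized, this conjugates all the $T_m$ by one orthogonal matrix. Two choices of $W$ differ by an orthogonal factor. None of these changes affects the eigenvalues of $T$ or the output of step 4, which proves the claim.

By condition 2, $X$ has finite moments of order $8q$, so $N^{1/2}(\widehat\mu-\mu)$ is asymptotically normal. By Weyl's inequality, the singular values of $\widehat\Sigma_{12}$ are within $O_P(N^{-1/2})$ of their population values. Hence $\widehat d=d$ with probability tending to one. On that event, the same bound holds for the eigenvalues of $\widehat T$, and so $\widehat K=K$ with probability tending to one. We then have $\widehat R=\Phi_g(\widehat\mu)$, and the delta method gives the normal limit.

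Finally, let $\mu^*$ be the Dirichlet-weighted moment vector. Under finite second moments, the conditional distribution of $N^{1/2}(\mu^*-\widehat\mu)$ has the same normal limit as $N^{1/2}(\widehat\mu-\mu)$ (Præstgaard and Wellner, 1993). The delta method for the bootstrap (van der Vaart, 1998, Chapter 23) gives the statement for $R^*=\Phi_g(\mu^*)$. ∎

To verify the remark that $q=K-1$ suffices under (A1), suppose that $\sum_kw_k(a_k^\top z)^{K-1}$ vanishes identically. Applying the operator $\prod_{j\ne i}\partial_{v_j}$ from the proof of Lemma S2 gives $(K-1)!\,w_i=0$ for each $i$.

**Proof of Theorem 5.** Let $n=\lceil2\log N/\log\log N\rceil$ and $h=1/(4n^2)$.

*Step 1: matching moments.* Let $p$ be a polynomial of degree at most $n$, and write $\|p\|_I$ for its supremum norm on an interval $I$. Markov's polynomial inequality gives $\|p'\|_{[0,1]}\le2n^2\|p\|_{[0,1]}$. So $p$ varies by at most $\|p\|_{[0,1]}/2$ on $[0,h]$. It follows that $\|p\|_{[0,1]}\le2\|p\|_{[h,1]}$, and therefore

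$$
|p(0)-p(h)|\le\|p\|_{[h,1]}.
$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu=\nu_+-\nu_-$ on $[h,1]$, of total variation at most one, with $\int p\,d\nu=p(0)-p(h)$ for all such $p$. Taking $p=1$ shows that $\nu_+$ and $\nu_-$ have a common mass $w\le1/2$. The probability measures

$$
\pi_0=\frac{\delta_0+\nu_-}{1+w},\qquad\pi_1=\frac{\delta_h+\nu_+}{1+w}
$$

have the same moments up to order $n$. They have atoms of mass at least $2/3$ at $0$ and $h$, respectively, and $\pi_1$ is supported on $[h,1]$.

*Step 2: the two models.* Put $v(u)=(1-u)r_1+ur_2$, and obtain $R_N$ from $R$ by replacing $r_1$ with $v(h)$. For large $N$, the distance between the two matrices is $h\|r_1-r_2\|$, which gives property 1.

In model $j\in\{0,1\}$, generate the mean vector as follows:

- with probability $1/2$, let $\lambda=Dv(u)$ with $u\sim\pi_j$;
- with probability $1/(2K)$ each, let $\lambda=Dr_k$ for $k=2,\ldots,K$;
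- with probability $1/(2K)$, let $\lambda=R_N\vartheta$, with $\vartheta$ uniform on $\{\vartheta\ge0:\sum_k\vartheta_k\le D\}$.

Express $\lambda$ in terms of the columns of $R$ in model 0, and in terms of the columns of $R_N$ in model 1. The resulting exposures are non-negative and satisfy property 2.

*Step 3: total variation.* Let $f(u)\in\ell^1(\mathbb N^M)$ be the probability mass function of independent Poisson counts with mean vector $Dv(u)$. Then $f'(u)=\mathcal Af(u)$, where

$$
\mathcal A=D\sum_m(r_{m2}-r_{m1})(J_m-I)
$$

and $J_m$ shifts coordinate $m$ by one. The operator norm of $\mathcal A$ on $\ell^1$ is at most $4D$. Hence, on $[0,1]$, the function $f$ differs from its Taylor polynomial of degree $n$ by at most $(4D)^{n+1}/(n+1)!$ in $\ell^1$.

The Taylor polynomial has the same integral under $\pi_0$ and $\pi_1$, and the remaining components of the two models are identical. The total variation distance for $N$ observations is therefore at most

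$$
N\,\frac{(4D)^{n+1}}{(n+1)!}=N^{-1+o(1)}.
$$

This proves property 3. An estimator whose error is less than half the distance between $R$ and $R_N$ identifies the correct model, so the last assertion follows. ∎
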